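# Compressed Learning with Arbitrary Concepts: Random Projection Matches Interaction up to a Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes error of predicting a binary label from a Gaussian random projection of a unit vector. We introduce the *flat overlap*, a geometric quantity defined for every labeled distribution. Up to small terms, it bounds this error from above. It also bounds from below the error of every interactive protocol between a data owner and an analyst, when the problem is rotated at random and only the analyst knows the rotation. Consequently, $O((B+\log(1/\eta))^4/\eta^5)$ real-valued projections come within $\eta$ of any such $B$-bit protocol, whatever the distribution, the dimension and the number of rounds. For regular concepts the projections can be rounded, at a cost logarithmic in the inverse robust factor. The flat overlap then characterizes compressed learnability up to polynomial factors. The results are information-theoretic, and we do not claim that the exponent 4 is optimal.

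## 1 Introduction

In *compressed learning* [5], a data owner releases a short random projection of each record, and an analyst predicts from the projection alone. The owner needs no knowledge of the task and receives nothing from the analyst. Two questions arise. Which concepts survive this treatment? And how much would be gained by a more elaborate exchange?

Work on the first question has concentrated on particular kinds of classifiers. Arriaga and Vempala [2] treat halfspaces and related concepts with a positive margin. Lv et al. [14] weaken the margin condition for halfspaces to *regularity* and bound the error through a *robust factor*. Later papers give sharper bounds and minimax rates under related conditions [10, 11, 16], and determine when two convex classes remain separable [3]. These results do not give a necessary and sufficient condition for a general concept.

On the second question, Gaussian measurements are nearly optimal among linear measurements for reconstructing a signal from any prior [9]. Linear sketches are also known to be essentially universal for turnstile streaming [13] and for distance estimation in normed spaces [1]. For rotation-invariant problems with two-way communication, lower bounds have been proved one problem at a time. The main examples are the gap inner product problem [6] and the vector-in-subspace problem [12, 17].

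We answer both questions up to polynomial factors. The obstruction to compressed learning is a *flat pair*: two distributions, one in each class, that look like the same point along every fixed direction. If little mass lies in flat pairs, random projection succeeds. On a flat pair, every short protocol fails. Hence nonlinear encoding, sending a compressed classifier to the owner, and any number of rounds of interaction can all be replaced by one random projection of polynomial size.

To our knowledge, this is the first such theorem for arbitrary concepts and interactive protocols. On special classes such as halfspaces, its exponents are weaker than those of dedicated analyses.

## 2 Preliminaries

Let $\mathbb S$ be the unit sphere of $\mathbb R^n$, $n\ge2$, and let $(x,y)$ have distribution $\mathcal D$ on $\mathbb S\times\{-1,+1\}$. Write $\mathcal D_\pm(\cdot)=\mathbb P\{x\in\cdot,\ y=\pm1\}$. All sets and maps are Borel, and logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line.

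### 2.1 Random Projection

Let $R\in\mathbb R^{k\times n}$ and $\xi\in\mathbb R^k$ have independent $N(0,1)$ entries. The *projection at precision* $\tau\ge0$ is
$$b=Rx+\tau\xi .$$
We write $\mathrm{err}_{k,\tau}$ for the Bayes error of predicting $y$ from $(R,b)$. An analyst who knows neither $R$ nor $\mathcal D$ approaches this error, on average over $R$, by training any universally consistent rule on projected examples. We do not bound sample size or running time.

Positive precision allows rounding. For $0<\eta<1/2$ and $0<\tau\le1$, clip each coordinate of $Rx$ at $\pm\sqrt{k/\eta}$ and round it to a grid of mesh $\eta\tau/\sqrt k$. Clipping occurs with probability at most $\eta$. Otherwise the vector moves by at most $\eta\tau$, so adding $\tau\xi$ to it reproduces the law of $b$ within total variation $\eta$. Thus $O(\log(k/(\eta\tau)))$ bits per coordinate suffice, at an extra error of at most $2\eta$ for each $x$.

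We use the following standard form of the Johnson–Lindenstrauss lemma (cf. [2]).

**Theorem 1.** *If $G$ is a standard Gaussian matrix with $k$ rows and $0<\alpha<1$, then for all vectors $u,u'$,*
$$\mathbb P\{|Gu\cdot Gu'/k-u\cdot u'|>\alpha\|u\|\|u'\|\}\le4e^{-\alpha^2k/8}.$$

### 2.2 Protocols

An owner who knew the concept could simply send the label. We model the owner's ignorance by hiding only the orientation of the problem.

**Definition 2 (protocol).** *Let $U$ be uniform on $SO(n)$ and independent of $(x,y)$. The owner receives $Ux$ and the analyst receives $U$. Both know $\mathcal D$ and share random coins. In a $B$-bit protocol $\Pi$ they exchange at most $B$ bits, in any number of rounds, and the analyst then predicts $y$. The probability of a mistake is $\mathrm{err}(\Pi)$.*

Once the coins are fixed, there are at most $2^B$ transcripts. The indicator of transcript $a$ factors as $f_a(Ux)g_a(U)$, where $f_a$ and $g_a$ take values in $\{0,1\}$. Sending a rounded projection is a one-message protocol, because $RU$ is standard Gaussian and known to the analyst.

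### 2.3 Regular Concepts

A *concept* is a pair of disjoint sets $X_+,X_-\subset\mathbb S$. It *labels* $\mathcal D$ if $x\in X_y$ almost surely. The *margin* $v(x)$ is the distance from $x$ to the opposite class. The following extends the definitions of [14] beyond halfspaces.

**Definition 3 (regular concept).** *A concept labeling $\mathcal D$ is regular if $v(x)>0$ almost surely. Its robust factor is*
$$\phi(\eta)=\max\{\ell\in[0,1]:\mathbb P\{v(x)<\ell\}\le\eta\}.$$

Regularity says exactly that $\phi(\eta)>0$ for all $\eta>0$.

## 3 Flat Pairs and Flat Overlap

In this section we define the quantity that takes the place of the margin distribution.

### 3.1 Flat Pairs

**Definition 4 (flat pair).** *Let $s\ge30$, $\|m\|\le1$ and $\sigma^2=1-\|m\|^2$. A probability measure $\nu$ on $\mathbb S$ is $s$-flat at $m$ if*
$$|m\cdot(x-m)|\le\sigma^2/s\quad\nu\text{-almost surely},\tag{1}$$
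$$\nu\{|w\cdot(x-m)|>\sigma/s\}\le e^{-s}\quad\text{for every unit vector }w.\tag{2}$$
*An $s$-flat pair $(\nu_+,\nu_-)$ consists of two measures that are $s$-flat at the same point.*

Since $\|x-m\|^2=\sigma^2-2m\cdot(x-m)$, condition (1) places $x$ at distance about $\sigma$ from $m$. In particular, $\|x-m\|^2\le2\sigma^2$. Condition (2) says that little of this displacement is visible in any fixed direction. When $\sigma=0$, the only flat measure is the point mass $\delta_m$.

### 3.2 Flat Overlap

**Definition 5 (flat overlap).** *A packing is a measurable family of $s$-flat pairs $(\nu^i_+,\nu^i_-)$, together with a measure $\lambda$ on the indices, such that $\int\nu^i_\pm\,d\lambda(i)\le\mathcal D_\pm$. The flat overlap $\omega(s)\in[0,1/2]$ is the supremum of the total mass of $\lambda$ over all packings.*

*Example 6 (functions of halfspaces).* Suppose $y$ is a function of the signs of $w_1\cdot x,\dots,w_N\cdot x$, for unit vectors $w_i$ and $N\le e^s/2$. Then
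$$\omega(s)\le2\,\mathbb P\{\min_i|w_i\cdot x|\le2/s\}.$$
Indeed, each member of a flat pair gives mass at least $1/2$ to the points that agree with $m$ within $1/s$ in all $N$ directions. Two such points with opposite labels differ in the sign of some $w_i\cdot x$. Both therefore satisfy $|w_i\cdot x|\le2/s$.

*Example 7 (large margin, large overlap).* Suppose the labels are equally likely, and both class distributions satisfy $\nu\{|w\cdot x|>z\}\le2e^{-dz^2/2}$ for all unit $w$ and $z>0$. They are then $s$-flat at $0$ for $30\le s\le(d/4)^{1/3}$, so $\omega(s)=1/2$ in this range. Uniform distributions on the spheres of two orthogonal $d$-dimensional subspaces have this property, although every margin equals $\sqrt2$.

## 4 Learning Regular Concepts

We state an upper and a lower bound in terms of the flat overlap, and then prove them.

### 4.1 Main Results

**Theorem 8.** *Let $\mathcal D$ be labeled by a concept. For all $s\ge30$, $k\ge1$ and $0<\tau\le1$,*
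$$\mathrm{err}_{k,\tau}\le\omega(s)+\mathbb P\{v(x)<66\tau\sqrt s\}+C\left(\frac{s^4}{k}+e^{-s}\right).$$

**Theorem 9.** *For every $\mathcal D$, every $s\ge30$ and every $B$-bit protocol $\Pi$,*
$$\mathrm{err}(\Pi)\ge\left(1-\frac{92(B+\log s)}{s}\right)\omega(s).$$

In Theorem 8 the flat overlap governs the number of coordinates, while the margin governs only their precision. Theorem 9 applies to rounded projections, so a small overlap is also necessary for them. Some limit on precision is needed for this converse, since one exact coordinate is almost surely injective on a given finite set.

**Corollary 10.** *Let $\mathcal D$ be labeled by a regular concept, let $B\ge1$ and $0<\eta<1/2$. There is*
$$k=O\big((B+\log(1/\eta))^4/\eta^5\big)$$
*such that $k$ projections, rounded to $O(\log(k/\phi(\eta)))$ bits each, have Bayes error at most $\mathrm{err}(\Pi)+4\eta$ for every $B$-bit protocol $\Pi$.*

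*Proof.* Take $s=C(B+\log(1/\eta))/\eta$, so that $\omega(s)\le\mathrm{err}(\Pi)+\eta/2$ by Theorem 9. Take $k=\lceil Cs^4/\eta\rceil$ and $\tau=\phi(\eta)/(66\sqrt s)$. Theorem 8 gives $\mathrm{err}_{k,\tau}\le\omega(s)+3\eta/2$. Rounding adds at most $2\eta$. ∎

For Example 7, Theorem 9 shows that error $1/3$ requires $\Omega(d^{1/3})$ bits when $d$ is large. This extends the bound of Klartag and Regev [12] from subspaces to all subgaussian classes. For subspaces themselves, see the tight bounds of Wang [17].

### 4.2 Proofs

For the lower bound we follow the plan of [12], which is to prove a sampling inequality and apply it to each transcript. Our proof of the inequality is different. It uses a random conformal flow, varies exponents as in Neveu's proof of hypercontractivity [15], and reveals part of the added noise as in Guerra's interpolation [8].

For the upper bound we use the variational formula of rate-distortion theory [4] and a perceptron-like update. Decomposing a measure by an observation of low information is a familiar idea (see [7]). Here the observation must be computable from the projection and must find its own scale.

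Let $\nabla$ and $\Delta$ denote the gradient and Laplacian on $\mathbb S$. Integrals with no stated measure are taken over the uniform probability measure on $\mathbb S$.

**Lemma 11.** *Let $f:\mathbb S\to[a,1]$ be smooth, let $\kappa>0$, and let $W$ be a Brownian motion in $\mathbb R^n$. There are adapted random smooth functions $F_t:\mathbb S\to[a,1]$ with $F_0=f$ and*
$$dF_t=\nabla F_t\cdot dW_t+\tfrac{1+\kappa}2\Delta F_t\,dt.\tag{3}$$
*The supremum norm of each spatial derivative has all moments bounded on bounded time intervals. Moreover, $\mathbb E\int(F_t-\int F_t)^2\to0$ along a sequence of times tending to infinity.*

*Proof.* Index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. Let $J_i$ have ones at positions $(0,i)$ and $(i,0)$ and zeros elsewhere. Put $\widetilde W=W+\sqrt\kappa\,W'$, where $W'$ is an independent Brownian motion, and solve the linear Stratonovich equation
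$$dM_t=\sum_iM_tJ_i\circ d\widetilde W^i_t,\qquad M_0=I.$$
The solution has all moments and stays in the identity component of the Lorentz group. It acts on $\mathbb S$ through $M(1,x)=j\,(1,M\star x)$, where $j\ge1/\|M^{-1}\|=1/\|M\|$. Hence the derivatives of $u_t(x)=f(M_t\star x)$ are bounded by polynomials in $\|M_t\|$.

The vector field of $J_i$ on $\mathbb S$ is $e_i-x_ix$. It acts as the $i$th component $\nabla_i$ of the gradient, and $\sum_i\nabla_i^2=\Delta$. Itô's formula gives
$$du_t=\nabla u_t\cdot d\widetilde W_t+\tfrac{1+\kappa}2\Delta u_t\,dt .$$
Thus $F_t=\mathbb E[u_t\mid W]$ satisfies (3) and the stated bounds.

Finally, (3) and integration by parts give $\frac d{dt}\mathbb E\int F_t^2=-\kappa\,\mathbb E\int\|\nabla F_t\|^2$. So $\mathbb E\int\|\nabla F_t\|^2$ is integrable in $t$. The Poincaré inequality on $\mathbb S$ yields the last claim. ∎

Write $\nu f_U=\int f(Ux)\,d\nu(x)$. The next result says that the two members of a flat pair almost always give nearly the same average to $f$, even when that average is exponentially small.

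**Proposition 12.** *Let $(\nu_+,\nu_-)$ be an $s$-flat pair and let $0<A\le s/3$. For every $f:\mathbb S\to[e^{-A},1]$,*
$$\mathbb P_U\{\nu_+f_U>e^{90A/s}\,\nu_-f_U\}\le e^{-A}.$$

*Proof.* The case $\sigma=0$ is trivial. Otherwise set
$$\beta=s/30\ge1,\qquad\gamma=400\beta/s^2\le1/2,\qquad\kappa=\sigma^2/2 .$$
By Markov's inequality it suffices to prove
$$\mathbb E_U(\nu_+f_U/\nu_-f_U)^\beta\le e^{2A}.\tag{4}$$
Since $Ux$ is uniform for each $x$, approximation in $L^1$ lets us assume that $f$ is smooth. Take $F_t$ from Lemma 11, independent of $U$, and define
$$G_\pm=F_t^{1\mp\gamma},\qquad Z_\pm=\int G_\pm(Ux)\,d\nu_\pm,\qquad\Psi=Z_+^{1+\beta}Z_-^{-\beta},\qquad H(t)=\mathbb E\Psi .$$
We will show that $H$ is nondecreasing.

*The derivative of $H$.* Let $\langle\cdot\rangle_\pm$ denote the average under $G_\pm(Ux)\,d\nu_\pm/Z_\pm$, and put $[h]=\langle h\rangle_+-\langle h\rangle_-$. Inside $\langle\cdot\rangle_\pm$, let $p=U^T(\nabla\log G_\pm)(Ux)$. Note that $p\cdot x=0$.

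For $G=F_t^\alpha$, equation (3) gives
$$dG=\nabla G\cdot dW+\tfrac{1+\kappa}2\Delta G\,dt+\tfrac\kappa2\,\tfrac{1-\alpha}\alpha\,G\|\nabla\log G\|^2dt .$$
As a function of $(Z_+,Z_-)$, the second differential of $\Psi$ is
$$\beta(1+\beta)\,\Psi\,(dZ_+/Z_+-dZ_-/Z_-)^2.$$
Put $T=\sum_\pm\frac{\partial\Psi}{\partial Z_\pm}\int(\Delta G_\pm)(Ux)\,d\nu_\pm$. Itô's formula, justified by the bounds of Lemma 11, yields
$$2H'(t)=\mathbb E\Big\{(1+\kappa)T+\beta(1+\beta)\Psi\|[p]\|^2+\kappa\gamma\Psi\Big(\tfrac{1+\beta}{1-\gamma}\langle\|p\|^2\rangle_++\tfrac{\beta}{1+\gamma}\langle\|p\|^2\rangle_-\Big)\Big\}.$$

The quantity $\mathbb E_U\Psi$ is unchanged when $U$ is multiplied on the right by a rotation of the $(i,j)$ coordinate plane. Differentiate twice in the angle and sum over $i<j$. Since $\sum_{i<j}(x_i\partial_j-x_j\partial_i)^2=\Delta$, we obtain
$$\mathbb E_UT=-\beta(1+\beta)\,\mathbb E_U\Psi\|[p\wedge x]\|_F^2,\qquad\text{where }p\wedge x=(px^T-xp^T)/\sqrt2 .$$
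Let $N^2=\langle\|p\|^2\rangle_++\langle\|p\|^2\rangle_-$ and $\Gamma=(1+\kappa)\|[p\wedge x]\|_F^2-\|[p]\|^2$. Then
$$2H'(t)\ge\beta\,\mathbb E\,\Psi\Big(\tfrac23\kappa\gamma N^2-(1+\beta)\Gamma\Big).\tag{5}$$

*A bound on $\Gamma$.* The density of $\langle\cdot\rangle_\pm$ with respect to $\nu_\pm$ is at most $e^{3A/2}\le e^{s/2}$. By (2), every unit $w$ satisfies
$$\langle(w\cdot(x-m))^2\rangle_\pm\le\sigma^2/s^2+2\sigma^2e^{-s/2}\le2\sigma^2/s^2 .$$
Applying Cauchy–Schwarz to each component of a scalar or vector function $h$ gives
$$\|\langle h\,(x-m)^T\rangle_\pm\|_F^2\le(2\sigma^2/s^2)\langle\|h\|^2\rangle_\pm.\tag{6}$$
Let $E=[p\,(x-m)^T]$. Then
$$\|E\|_F\le2\sigma N/s,\qquad\|Em\|\le\sqrt2\,\sigma^2N/s,\qquad\|E^Tm\|\le2\sqrt2\,\sigma^2N/s .$$
The first bound follows from (6), and the second from (1). The third follows from (6) with $h=p\cdot m$, because $|p\cdot m|=|p\cdot(m-x)|\le\sqrt2\,\sigma\|p\|$.

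Now $[p\wedge x]=[p]\wedge m+(E-E^T)/\sqrt2$, so
$$\|[p\wedge x]\|_F^2\le\|m\|^2\|[p]\|^2+2\|[p]\|\,\|(E-E^T)m\|+2\|E\|_F^2 .$$
Also $\|m\|^2-(1+\kappa)^{-1}\le-\kappa$. Maximizing over $\|[p]\|$ gives
$$\Gamma\le(1+\kappa)\Big(\frac{\|(E-E^T)m\|^2}\kappa+2\|E\|_F^2\Big)\le\frac{132\,\kappa N^2}{s^2}.$$
Since $132(1+\beta)\le264\beta\le\frac23\gamma s^2$, inequality (5) shows that $H'\ge0$.

*The endpoints.* Since $e^{-A}\le f\le1$, we have $f^{1+\gamma}\le f\le f^{1-\gamma}$, and so
$$H(0)\ge e^{-A}\,\mathbb E_U(\nu_+f_U/\nu_-f_U)^\beta .$$
If $F_t$ is replaced by a constant $a\in[e^{-A},1]$, then $\Psi=a^{1-\gamma-2\beta\gamma}\le e^A$, because $2\beta\gamma<1$. On functions with values in $[e^{-A},1]$, the map $F_t\mapsto\mathbb E_U\Psi$ is Lipschitz in $L^1$. The last claim of Lemma 11 and the monotonicity of $H$ therefore give $H(0)\le e^A$. This proves (4). ∎

**Proposition 13.** *Let $(\nu_+,\nu_-)$ be an $s$-flat pair, and let $\mathbb P_\pm$ refer to a run of a $B$-bit protocol with $x\sim\nu_\pm$. For every event $O$ determined by the analyst's view and every $0<A\le s/3$,*
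$$\mathbb P_-(O)\ge e^{-90A/s}\,\mathbb P_+(O)-2^{B+1}e^{-A}.$$

*Proof.* Fix the coins and a transcript $a$. Apply Proposition 12 to $\max(f_a,e^{-A})$. Outside a set $N_a$ of rotations of measure at most $e^{-A}$, we get $\nu_-(f_a)_U+e^{-A}\ge e^{-90A/s}\nu_+(f_a)_U$. Hence, for every $U$,
$$\nu_-(f_a)_U\ge e^{-90A/s}\nu_+(f_a)_U-e^{-A}-\mathbf 1_{N_a}(U).$$
Multiply by $g_a(U)\mathbf 1_O(U,a)$, sum over $a$, and average over $U$ and the coins. ∎

**Proof of Theorem 9.** Let $A=B+\log s$. The claim is trivial if $A>s/3$. Otherwise let $O$ be the event that the analyst predicts $+1$. For every $s$-flat pair, Proposition 13 gives
$$\mathbb P_+(O^c)+\mathbb P_-(O)\ge1-90A/s-2/s\ge1-92A/s .$$
The integral of the left side over a packing is at most $\mathrm{err}(\Pi)$. Take the supremum over packings. ∎

We turn to the upper bound. A *rule* chooses a point $c$ in the open unit ball from $(R,b)$ and independent coins. Set $\epsilon=1/(68s)$ and
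$$r=1-\|c\|^2,\qquad\rho=\|x-c\|^2+\tau^2,\qquad\Phi=\frac{r(x-c)}\rho-c .$$
Since $\|x-c\|\ge1-\|c\|\ge r/2$, we have $\rho\ge r^2/4$, $\rho\ge\tau r$ and $\|\Phi\|\le3$.

**Lemma 14.** *For every distribution of $x$ and all $s\ge30$, $k\ge1$, $0<\tau\le1$, there are a rule and sets $\mathcal G=\mathcal G(R,c)\subset\mathbb S$ such that:*

1. $\mathbb P\{x\notin\mathcal G\}\le C(s^4/k+e^{-s})$.
2. $|c\cdot\Phi|\le\epsilon\|c\|$ *for all* $x\in\mathcal G$.
3. $\mathbb P\{x\in\mathcal G,\ w\cdot\Phi>\epsilon\mid R,c\}\le e^{-2s}$ *for every unit vector* $w$.

*Proof.* We may assume that $k/s^4$ exceeds a large constant, since otherwise $\mathcal G=\emptyset$ works. Put $k_0=\lfloor k/2\rfloor$ and $K=\lfloor k_0/s\rfloor$. Define the loss $d(x,c)=\log(\rho/r)\ge\log\tau$. The *cost* of a rule is
$$I(x;c\mid R)+K\,\mathbb E\,d(x,c),$$
where $I$ denotes mutual information. Let $\Lambda_j$ be the infimum of the cost over rules that use $j$ rows. It is nonincreasing in $j$.

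*Projections nearly attain the least possible cost.* Taking the infimum over probability measures $q$ on the open ball, define the finite number
$$\Lambda_*=\inf_q\ \mathbb E\Big(-\log\int e^{-Kd(x,c)}\,dq(c)\Big).$$
The Gibbs variational principle, applied with $q$ equal to the law of $c$ given $R$, shows that $\Lambda_j\ge\Lambda_*$ for all $j$.

Conversely, fix $q$ and use $k_0$ rows. Consider the rule that draws $c$ from
$$\hat\pi(dc)\propto(r/\|b-Rc\|^2)^K\,q(dc).$$
Put $\pi_x(dc)\propto e^{-Kd(x,c)}q(dc)$. Since $I(x;c\mid R)\le\mathbb E\,\mathrm{KL}(\hat\pi\|q)$, the cost is at most
$$\mathbb E\Big(-\log\int e^{-Kd}\,dq\Big)+\mathbb E\,\mathrm{KL}(\hat\pi\|\pi_x).$$
The density of $\hat\pi$ with respect to $\pi_x$ is proportional to $Q^{-K}$, where $Q=\|b-Rc\|^2/(k_0\rho)$. Two applications of Jensen's inequality give
$$\mathrm{KL}(\hat\pi\|\pi_x)\le\log\frac{\int Q^{-2K}d\pi_x}{(\int Q^{-K}d\pi_x)^2}\le\log\int Q^{-2K}d\pi_x+\log\int Q^{2K}d\pi_x .$$
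For fixed $x$ and $c$, the variable $Q$ has law $\chi^2_{k_0}/k_0$. As $k_0\ge8K$,
$$\mathbb EQ^{-2K}=\prod_{i=1}^{2K}\Big(1-\frac{2i}{k_0}\Big)^{-1}\le e^{12K^2/k_0},\qquad\mathbb EQ^{2K}=\prod_{i=0}^{2K-1}\Big(1+\frac{2i}{k_0}\Big)\le e^{4K^2/k_0}.$$
These bounds also show that $\hat\pi$ is almost surely well defined. The measure $\pi_x$ does not depend on $(R,\xi)$. Jensen's inequality and the infimum over $q$ therefore give
$$\Lambda_{k_0}\le\Lambda_*+16K^2/k_0 .$$

*Choice of the rule.* Let $k'=\lceil C_1s^3\rceil\le k_0$, with the constant $C_1$ fixed below. The range from $k_0$ to $2k_0$ contains at least $k_0/(2k')$ consecutive blocks of length $k'$. Hence some $j\le2k_0-k'$ satisfies
$$\Lambda_j-\Lambda_{j+k'}\le32K^2k'/k_0^2\le Cs.\tag{7}$$
Choose a rule on $j$ rows with cost at most $\Lambda_j+1$. Conditioning on the unused rows changes nothing, so from now on $R$ denotes these $j$ rows.

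*Choice of $\mathcal G$.* Given $(R,c)$, build a list of unit vectors, starting with $\pm c/\|c\|$ if $c\ne0$. Let $\mathcal G$ be the set of $x$ with $w\cdot\Phi\le\epsilon$ for every listed $w$. While some vector in a fixed countable dense subset of $\mathbb S$ violates property 3, add the first such vector to the list.

Each addition removes conditional mass more than $e^{-2s}$, so the final list has at most $e^{2s}+2$ entries. Property 2 holds by construction. Property 3 extends from the dense set to all unit vectors by Fatou's lemma.

*Proof of property 1.* We use $k'$ fresh rows $(R',b')$ to improve the rule whenever $x\notin\mathcal G$. For each listed $w$, estimate $w\cdot\Phi$ by
$$r\,\frac{R'w\cdot(b'-R'c)}{\|b'-R'c\|^2}-w\cdot c .$$
Here $b'-R'c$ is a standard Gaussian projection of $u=(x-c,\tau)$, and $R'w$ is the same projection of $(w,0)$. If the relative errors in $u\cdot(w,0)$ and $u\cdot u$, in the sense of Theorem 1, are at most $\alpha=\epsilon/32$, then the estimate errs by at most $4\alpha r/\|u\|\le\epsilon/4$. For $C_1$ large, this holds for the whole list with probability at least $1-e^{-2s}$.

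If some estimate is at least $3\epsilon/4$, take the first such $w$ and set $c'=c+\delta rw$, where $\delta=\epsilon/28$. Otherwise set $c'=c$. Given $(R,c)$, the point $c'$ has at most $e^{2s}+3$ possible values. Thus
$$I(x;c'\mid R,R')\le I(x;c\mid R)+2s+1 .$$

When a move is made, the new values $\rho',r'$ satisfy
$$\frac{\rho'}\rho=1-\frac{2\delta r\,w\cdot(x-c)}\rho+\frac{\delta^2r^2}\rho,\qquad\frac{r'}r=1-2\delta\,w\cdot c-\delta^2r>0 .$$
Using $\log(1+z)\le z$, and $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain
$$d(x,c')-d(x,c)\le-2\delta\,w\cdot\Phi+14\delta^2 .$$
This is always at most $\epsilon$. When all estimates are accurate, every move has $w\cdot\Phi\ge\epsilon/2$ and lowers the loss by at least $\epsilon^2/56$. In that case a move is made whenever $x\notin\mathcal G$. Therefore
$$\Lambda_{j+k'}\le\Lambda_j+2s+2-\frac{K\epsilon^2}{56}\,\mathbb P\{x\notin\mathcal G\}+2K\epsilon e^{-2s}.$$
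Together with (7), this gives $\mathbb P\{x\notin\mathcal G\}\le C(s^3/K+se^{-2s})$, which implies property 1. ∎

**Proof of Theorem 8.** Take the rule of Lemma 14 and predict the more likely label given $(R,c)$. Define
$$\lambda=\min_\pm\mathbb P\{x\in\mathcal G,\ y=\pm1\mid R,c\}.$$
Then
$$\mathrm{err}_{k,\tau}\le\mathbb P\{x\notin\mathcal G\}+\mathbb E\lambda.\tag{8}$$

First we show that $\rho\le16r^2$ on $\mathcal G$. If $\|c\|\ge1/2$, property 2 gives $r/\sqrt\rho\ge\|c\|-\epsilon\ge1/4$. If $\|c\|<1/2$, then $\rho\le13/4<16r^2$.

Call $c$ *deep* if $\epsilon r^2<\tau^2$. We split $\mathbb E\lambda$ into three parts.

*Case 1: $c$ is not deep and $\lambda\ge2e^{-s}$.* Let $\nu_\pm$ be the law of $x$ given $R$, $c$, $x\in\mathcal G$ and $y=\pm1$. We claim that both are $s$-flat at
$$m=\frac{2c}{1+\|c\|^2},\qquad\text{for which}\quad\sigma=\frac r{1+\|c\|^2}\ge\frac r2 .$$
Let $\Sigma=rI+2cc^T$, so that $\|\Sigma^{-1}\|\le1/r$ and $\Sigma c=(1+\|c\|^2)c$. Expanding $\rho$ with $\|x\|=1$ gives $\rho\Phi=\Sigma(x-m)-\tau^2c$. Hence
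$$x-m=\rho\,\Sigma^{-1}\Phi+\frac{\tau^2c}{1+\|c\|^2}.$$
On $\mathcal G$, property 2 now gives $|m\cdot(x-m)|\le17\epsilon r^2\le\sigma^2/s$. This is (1).

For a unit vector $w$, apply property 3 to the two directions $\pm\Sigma^{-1}w$. Outside a set of $\nu_\pm$-measure at most $2e^{-2s}/\lambda\le e^{-s}$, we get $|w\cdot(x-m)|\le17\epsilon r\le\sigma/s$. This is (2).

These pairs, indexed by $(R,c)$ and weighted by $\lambda$ times the law of $(R,c)$, form a packing. This case therefore contributes at most $\omega(s)$.

*Case 2: $c$ is not deep and $\lambda<2e^{-s}$.* This contributes at most $2e^{-s}$.

*Case 3: $c$ is deep.* Every $x\in\mathcal G$ satisfies
$$\|x-c\|\le4r<33\tau\sqrt s.\tag{9}$$
If $\lambda>0$, then $\mathcal G$ meets both classes, so each of its labeled points has margin less than $66\tau\sqrt s$. This case contributes at most $\mathbb P\{v(x)<66\tau\sqrt s\}$.

Substituting the three bounds and property 1 into (8) completes the proof. ∎

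## 5 Noisy and Non-regular Case

With exact projections, no assumption on the labels is needed.

**Theorem 15.** *For every distribution $\mathcal D$ on $\mathbb S\times\{-1,+1\}$, every $s\ge30$ and every $k\ge1$,*
$$\mathrm{err}_{k,0}\le\omega(s)+C(s^4/k+e^{-s}).$$
*Consequently, if $0<\eta<1/2$ and $k\ge C(B+\log(1/\eta))^4/\eta^5$, then every $B$-bit protocol $\Pi$ satisfies*
$$\mathrm{err}_{k,0}\le\mathrm{err}(\Pi)+\eta .$$

*Proof.* We have $\mathrm{err}_{k,0}\le\mathrm{err}_{k,\tau}$ for every $\tau>0$. In the proof of Theorem 8, only Case 3 used the concept, so we treat that case again.

Fix $\zeta>0$. Let $\mu$ be the law of $x$, and let $\theta(x)=\mathbb P\{y=1\mid x\}$. Choose a continuous function $h$ from the closed unit ball to $[0,1]$ with $\mathbb E|h(x)-\mathbf 1\{\theta(x)\ge1/2\}|\le\zeta$. Choose $\tau$ so small that (9) implies $|h(x)-h(c)|\le\zeta$.

Let $V$ be the event that $c$ is deep and $x\in\mathcal G$. Given $x$, the label is independent of $(R,c)$. Comparison with the classifier that predicts $+1$ with probability $h(c)$ shows that Case 3 contributes at most $2\zeta$ plus the mass of
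$$\lambda_0(dx)=\mathbb P\{V\mid x\}\min(\theta(x),1-\theta(x))\,\mu(dx).$$

The flat pairs $(\delta_x,\delta_x)$, weighted by $\lambda_0$, use only mass from the event $V$. The pairs of Case 1 use only mass from its complement. Together they form a single packing, so Cases 1 and 3 contribute at most $\omega(s)+2\zeta$. Letting $\zeta\to0$ proves the first claim. The second follows from Theorem 9, with $s$ chosen as in Corollary 10. ∎

## 6 Distribution-Free Case

When the two classes are separated, the guarantee holds at every point, and against a stronger kind of protocol.

Allow the analyst to abstain. Say that a $B$-bit protocol *weakly decides* a concept if, for every $x\in X_+\cup X_-$, the probability of the correct answer is at least $2^{-B}$ and at least twice the probability of the wrong answer. Probabilities are over $U$ and the coins. For $B\ge1$, this includes every protocol with error at most $1/3$ at each point.

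**Theorem 16.** *Let $X_+$ and $X_-$ be at distance at least $\ell\in(0,1]$, and let $B\ge2$. Suppose a $B$-bit protocol weakly decides this concept. Then a single randomized decoder, given $R$ and $O(B^4)$ projections rounded to $O(\log(B/\ell))$ bits each, has error at most $1/3$ at every point of $X_+\cup X_-$.*

*Proof.* Suppose the two classes carry an $s$-flat pair. Let $a_\pm\ge2^{-B}$ be the probabilities of the correct answer under its members. By symmetry, assume $a_+\ge a_-$. Put $A=2B+3$, so that $2^{B+1}e^{-A}\le a_+/10$. If $A\le s/3$, Proposition 13 gives
$$a_+/2\ge\mathbb P_-\{\text{answer }+1\}\ge e^{-90A/s}a_+-a_+/10 .$$
So $s\le180A$, whether or not $A\le s/3$.

Take $s=CB>180A$. Then $\omega(s)=0$ for every distribution labeled by the concept. With $\tau=\ell/(66\sqrt s)$, $k=\lceil Cs^4\rceil$ and large enough constants, Theorem 8 gives $\mathrm{err}_{k,\tau}\le1/10$ for all of these distributions.

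Randomized decoders are $[0,1]$-valued functions of $(R,b)$, and they form a convex weak-* compact subset of $L^\infty$. Since $\tau>0$, the pair $(R,b)$ has a density for each $x$. The error at $x$ is therefore affine and weak-* continuous in the decoder. The minimax theorem, applied against finitely supported distributions, gives one decoder with error at most $1/10$ everywhere. Rounding with $\eta=1/10$ completes the proof. ∎

Theorem 16 has a direct consequence for communication complexity. Consider any rotation-invariant two-party decision problem in which one party holds a unit vector. Suppose that, for each input of the other party, accepted and rejected vectors are at least $\ell$ apart. Each such input defines a concept, and the projection does not depend on which one it is. Hence a bounded-error interactive protocol with $B$ bits yields a one-way public-coin protocol with $O(B^4\log(B/\ell))$ bits.

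## 7 Conclusion

The flat overlap controls, up to polynomial factors, both how many random projections suffice to predict a label and how much communication is needed when the owner does not know the orientation of the problem. For regular concepts, the robust factor enters only through the number of bits per coordinate. We have not determined the best exponent in the passage from $B$ bits to $B^4$ projections. In particular, whether $O(B)$ projections always match an interactive protocol remains open.

## References

[1] Andoni, A., Krauthgamer, R., Razenshteyn, I.: Sketching and embedding are equivalent for norms. SIAM J. Comput. 47(3) (2018)

[2] Arriaga, R.I., Vempala, S.: An algorithmic theory of learning: Robust concepts and random projection. In: FOCS (1999)

[3] Bandeira, A.S., Mixon, D.G., Recht, B.: Compressive classification and the rare eclipse problem. arXiv:1404.3203 (2014)

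[4] Blahut, R.E.: Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory 18(4) (1972)

[5] Calderbank, R., Jafarpour, S., Schapire, R.: Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report, Princeton University (2009)

[6] Chakrabarti, A., Regev, O.: An optimal lower bound on the communication complexity of gap-Hamming-distance. SIAM J. Comput. 41(5) (2012)

[7] El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory 68(11) (2022)

[8] Guerra, F.: Broken replica symmetry bounds in the mean field spin glass model. Comm. Math. Phys. 233 (2003)

[9] Jalal, A., Karmalkar, S., Dimakis, A.G., Price, E.: Instance-optimal compressed sensing via posterior sampling. In: ICML (2021)

[10] Kabán, A., Durrant, R.J.: Structure from randomness in halfspace learning with the zero-one loss. J. Artif. Intell. Res. 69 (2020)

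[11] Kabán, A., Reeve, H.: Structure discovery in PAC-learning by random projections. Mach. Learn. (2024)

[12] Klartag, B., Regev, O.: Quantum one-way communication can be exponentially stronger than classical communication. In: STOC (2011)

[13] Li, Y., Nguyễn, H.L., Woodruff, D.P.: Turnstile streaming algorithms might as well be linear sketches. In: STOC (2014)

[14] Lv, J., Zhang, J., Wang, F., Wang, Z., Zhang, C.: Compressed learning with regular concept. In: ALT 2010, LNAI 6331, pp. 163–178 (2010)

[15] Neveu, J.: Sur l'espérance conditionnelle par rapport à un mouvement brownien. Ann. Inst. H. Poincaré B 12 (1976)

[16] Reeve, H.W.J., Kabán, A.: Statistical optimality conditions for compressive ensembles. arXiv:2106.01092 (2021)

[17] Wang, C.: Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052 (2026)
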